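# Local Invariant Causal Prediction with Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what invariant causal prediction with local models can identify in a confounded system. All coefficients of a linear acyclic model, and the noise variances of all $D$ covariates, may take unrelated values in different environments. Only the noise variance of the target and the hidden confounding are shared, and the confounding is otherwise arbitrary. We show that the causal parents of the target are generically identifiable if and only if there are at least $\binom D2+2$ environments. With $\binom{D+1}2+2$ environments, again a sharp number, the local causal effects are identified up to the causal order and one sign per covariate. Confounding can even add information. If every ancestor of the target is confounded with it, all edges among the ancestors are identified, whereas without confounding none of them is. The proofs reduce the problem to nested phase retrieval problems for the residual variances of local regressions.

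## 1 Introduction

We study how to find the causal parents of a target variable from heterogeneous environments when no regression coefficient is stable. Mey and Castro (2024) showed that this is possible if the noise of the target has the same distribution everywhere. Their method, L-ICP, fits a separate linear model in each environment and keeps the sets of covariates whose residual variances agree. For almost all parameters, two environments suffice.

Their argument needs the noise to be independent of the parents. Suppose that the environments are hospitals and the target is a measure of recovery. Treatment policies and treatment effects differ between hospitals, so local models are needed. But the frailty of a patient influences both treatment and recovery, and it is not recorded. The residual variance of the true parent set then changes across hospitals, and L-ICP rejects that set. The usual remedy treats the environment as an instrument. It requires a shared causal coefficient, which local models do not have.

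We therefore ask: *what does a shared noise variance still identify under hidden confounding, and from how many environments?* The residual variance is no longer constant, but it turns out to be a fixed polynomial in quantities that can be computed in each environment. This polynomial determines the parents, and it determines the local effects up to signs. It also reveals edges between covariates that cannot be determined without confounding.

Section 2 reviews earlier work and Section 3 states the model. Section 4 contains the identifiability results and Section 5 a finite sample procedure. Section 6 discusses extensions and limitations. Full proofs are in the appendix.

## 2 Related work

Invariant causal prediction is due to Peters et al. (2016), who also treat hidden variables by using environments as instruments. Our noise model, a fixed covariance plus a diagonal that depends on the environment, is that of backShift (Rothenhäusler et al., 2015). Stable confounding also underlies the causal Dantzig (Rothenhäusler et al., 2019) and identification through heteroskedasticity (Rigobon, 2003; Lewbel, 2012). Kivva et al. (2025) and Schur et al. (2026) allow certain changes in the confounding. All these works keep the causal effect of interest fixed. We keep no coefficient fixed.

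Among works with changing coefficients, Wang et al. (2018) and Mey and Castro (2024) use invariant residual variances and exclude confounding of the target with its parents. The closest result with confounding is Theorem 2 of Zhou et al. (2022); see also Ni (2026, Section 8.3). It assumes that the entire noise covariance is invariant. It identifies the causal order, and it identifies the graph if no node is joined to one of its parents by a path of confounded pairs. We allow all noise variances but one to change, place no restriction on which pairs are confounded, and determine the exact number of environments.

Two of our tools are standard. The dimension count in Lemma 2 is of the kind used by Sontag (2002) to bound numbers of experiments. Recovering a vector from squared linear measurements is real phase retrieval (Balan et al., 2006).

## 3 Setting

In each environment $e\in[E]$ we observe a centered vector $Z^e=(X^e,Y^e)$ of $D\geq1$ covariates and a target. Its coordinates are indexed by $[D]\cup\{y\}$.

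**Assumption 1.** There is a directed acyclic graph $G$ such that, for all $e\in[E]$,
$$Z^e=B^eZ^e+\varepsilon^e,\qquad B^e_{ba}=0\ \text{ unless } a\to b \text{ in } G.$$
The covariance matrix of $\varepsilon^e$ is positive definite and has the form
$$W^e=\Omega+\operatorname{diag}(w_1^e,\dots,w_D^e,0).$$
The matrix $\Omega$ is symmetric and does not depend on $e$, with $\Omega_{aa}=0$ for $a\in[D]$ and $\Omega_{yy}=\sigma^2>0$.

The assumption holds, for example, if $\varepsilon^e=\Gamma H+\delta^e$, where the hidden vector $H$ has a fixed distribution, the $\delta^e_a$ are independent of each other and of $H$, and the variance of $\delta_y^e$ is fixed. We call $a$ and $b$ *confounded* if $\Omega_{ab}\ne0$. If no two nodes are confounded, we have a linear version of the model of Mey and Castro.

Let $\mathcal O$ be the set of all admissible $\Omega$. It has dimension $\binom{D+1}2+1$. Given $G$ and $\Omega$, the *local parameters* $\theta^e=(B^e,w^e)$ range over a nonempty open convex set $\Theta$. "Almost all" refers to Lebesgue measure on $\Theta^E$. The matrix $\Omega$ is never assumed to be generic.

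Our goals are the parent set $S^*$ of $y$ and the *local effects* $\beta^e$, which form row $y$ of $B^e$. Two examples show where the information comes from.

**A single confounded cause.** Let $X\to Y$ and $c=\Omega_{1y}$, and let $t^e$ be the reciprocal of the variance of $X^e$. Regressing $Y^e$ on $X^e$ gives the slope $\beta^e+ct^e$ and the residual variance
$$r^e=\sigma^2-c^2t^e .$$
The points $(t^e,r^e)$ lie on a line, which determines $\sigma^2$ and $|c|$. All the $\beta^e$ follow once the sign of $c$ is chosen.

**Orienting an upstream edge.** Let $X_1$ and $X_2$ be adjacent parents of $Y$, and let $c=\Omega_{1y}\neq0$ be the only confounding. Regressing on both gives $r^e=\sigma^2-c^2/w_1^e$. If $X_1\to X_2$, then $w_1^e$ is the variance of $X_1^e$. If $X_2\to X_1$, it is the residual variance of $X_1^e$ given $X_2^e$. The residual variance of the target thus reveals the direction of the edge. For $c=0$ it reveals nothing.

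### 3.1 Additional notation

We write $\mathbf V$ and $\mathbf C$ for variance and covariance. An *order* is a total order of the $D+1$ nodes, and a graph *respects* it if all edges point forward. Once an order is fixed we name nodes by their positions. The covariates before the target are then $1,\dots,m$, and $y=m+1$.

Let $\tilde\beta_k$ be the population least squares coefficients of $Z_k$ on its predecessors, padded with zeros. Define $R_k$, $\ell_k$, $t_k$ and $r$ by
$$R_k=Z_k-\tilde\beta_k^\top Z=\ell_k^\top Z,\qquad t_k=1/\mathbf V[R_k],\qquad r=\mathbf V[R_y].$$
The quantities $\tilde\beta_k,\ell_k,t_k,r$ are functions of the covariance matrix $\Sigma$ of $Z$. A superscript $e$ denotes their values in environment $e$.

For $\Omega\in\mathcal O$ and $k<b$, define polynomials in $t$ by the Cholesky recursion
$$g_{bk}(t)=\Omega_{bk}-\sum_{i<k}t_i\,g_{bi}(t)\,g_{ki}(t). \tag{1}$$
Note that $g_{bk}$ involves only $t_1,\dots,t_{k-1}$. We abbreviate $g_k=g_{yk}$ and set
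$$f_\Omega(t)=\Omega_{yy}-\sum_{k=1}^m t_k\,g_k(t)^2. \tag{2}$$
Polynomials formed from another matrix $\Omega'$ are written $g'_{bk}$ and $g'_k$.

## 4 On the identifiability of parents, effects and ancestors

### 4.1 Control of false positives

An *explanation* is any model $(G',\Omega',(B'^e,w'^e)_{e\in[E]})$ that satisfies Assumption 1 and reproduces $\Sigma^1,\dots,\Sigma^E$. With Gaussian noise it reproduces the whole distribution of the data. We impose neither faithfulness nor sparsity on explanations.

Following the intersection principle of Peters et al. (2016), we call an edge *certified* if it belongs to the graph of every explanation. We write $\tilde S$ for the set of certified parents of $y$. The true model is an explanation, so every certified edge is a true edge. In particular, $\tilde S\subseteq S^*$ for all parameter values.

The explanations can be described completely.

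**Lemma 1.** *Fix an order and $\Omega'\in\mathcal O$. An explanation with shared matrix $\Omega'$ whose graph respects the order exists if and only if*
$$r^e=f_{\Omega'}(t^e)\quad\text{for all } e\in[E]. \tag{3}$$
*Its coefficients are then unique, and row $b$ of $B'^e$ equals*
$$\tilde\beta_b^e-\sum_{k<b}t_k^e\,g'_{bk}(t^e)\,\ell_k^e. \tag{4}$$

If $\Omega'$ confounds no covariate with the target, (3) says that $r^e$ is constant. This is the restriction tested by L-ICP.

### 4.2 Control of false negatives

A rival model may now invent confounders to account for an omitted parent. Our first theorem gives the number of environments at which this stops working.

**Theorem 1.** *Let $G$ be any acyclic graph with $S^*\neq\emptyset$, and let $\Omega\in\mathcal O$. Then $\tilde S=S^*$ for almost all local parameters if and only if*
$$E\ge\binom D2+2.$$
*For smaller $E$, each parent fails to be certified on a nonempty open set of local parameters.*

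***Sketch proof.** A rival that places a parent after the target has at most $\binom D2+1$ parameters with which to satisfy (3), and we show that all of them are effective. A rival that places all covariates before the target has $D$ more parameters. It must also make one coefficient vanish, and this equation eliminates exactly those $D$ parameters.*

The threshold does not depend on the graph or on the confounding that is actually present. The full proof is in Appendix A.3.

### 4.3 Local effects and upstream edges

A further $D$ environments determine the sizes of the effects, up to finitely many choices.

**Theorem 2.** *Let $G$ be any acyclic graph and $\Omega\in\mathcal O$. If $E\ge\binom{D+1}2+2$, then (a) and (b) hold for almost all local parameters.*

*(a) Take any explanation and an order that its graph respects. Then $\Omega'_{yy}=\sigma^2$, and there are signs $s_1,\dots,s_m\in\{\pm1\}$, the same in all environments, such that*
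$$\beta'^e=\tilde\beta_y^e-\sum_{k=1}^m s_k\,t_k^e\,g_k(t^e)\,\ell_k^e\quad\text{for all }e\in[E]. \tag{5}$$
*Every choice of signs arises from an explanation with this order. If $G$ respects the order, the choice $s_k\equiv1$ gives the true effects.*

*(b) Suppose that $\Omega_{ay}\ne0$ for all $a\in[D]$. Then every explanation in which each $\Omega'_{ay}$ has the sign of $\Omega_{ay}$ satisfies $\beta'^e=\beta^e$ for all $e$.*

*The bound is sharp: if $D\ge2$, all $\Omega_{ay}\ne0$ and $2\le E\le\binom{D+1}2+1$, then (a) fails on a nonempty open set of local parameters.*

In (b), the direction of the confounding is the only prior knowledge needed. The order and the strength of the confounding come from the data.

The last theorem generalizes the second example of Section 3.

**Theorem 3.** *Let $G$ be any acyclic graph and $\Omega\in\mathcal O$.*

*(a) If $E\ge\binom{D+1}2+2$, then for almost all local parameters the following edges of $G$ are certified: all edges into $y$, all edges out of $y$, and all edges out of any ancestor of $y$ that is confounded with $y$.*

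*(b) An edge that starts neither at $y$ nor at an ancestor of $y$ is never certified.*

*(c) If no covariate is confounded with $y$, then no edge between two covariates that are non-descendants of $y$ is ever certified.*

Thus, if every ancestor is confounded with the target, the certified edges are exactly those that start at the target or at one of its ancestors. Without confounding, no number of environments certifies any edge between two ancestors.

***Sketch proof of Theorems 2 and 3.** With this many generic environments, (3) must hold identically on $\Theta$. Setting $B=0$ gives $f_{\Omega'}=f_\Omega$, which determines each $g_k$ up to sign. If a confounded covariate is placed after one of its descendants, we strengthen the path between them. Its residual variance tends to zero, so $f_\Omega(t)$ becomes negative, which is impossible for a variance.*

The full proofs are in Appendix A.4.

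## 5 Proposed approach and finite sample results

Suppose that the noise is Gaussian and that each environment provides $n$ independent observations, with sample second moment matrix $\hat\Sigma^e$. Suppose also that a bound $M\geq\max_{a,b}|\Omega_{ab}|$ is known. For $\alpha\in(0,1)$ set
$$\rho=\frac{\sqrt{D+1}+\sqrt{2\log(2E/\alpha)}}{\sqrt n},$$
and assume $\rho<1$. The procedure has two steps.

1. Let $\mathcal R$ be the set of positive definite tuples $(\Sigma'^e)_{e\in[E]}$ with $(1-\rho)^2\Sigma'^e\preceq\hat\Sigma^e\preceq(1+\rho)^2\Sigma'^e$ for all $e$.
2. Report $a\to b$ if no tuple in $\mathcal R$ has an explanation that lacks this edge and has all entries of $\Omega'$ in $[-M,M]$.

By Lemma 1, the second step consists of finitely many polynomial feasibility problems.

**Proposition 1.** *With probability at least $1-\alpha$, all reported edges belong to $G$. Moreover, there is $\kappa>0$, depending on the model and on $M$, such that for all large $n$ all certified edges are reported with probability at least $1-2E\exp(-\kappa n)$.*

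## 6 Discussion

**Few hidden variables.** The quadratic thresholds are the cost of leaving the confounding unrestricted. Suppose that $\Omega$ is known to lie in a semialgebraic set of dimension $N$, and that explanations are restricted accordingly. The proofs of (5) and of Theorem 3(a) then apply unchanged for $E\ge N+1$. With at most $q$ hidden variables, $(D+1)q+2$ environments therefore suffice. For $q=0$ this gives the two environments of Mey and Castro.

**What has to be shared.** Both invariances in Assumption 1 are needed. If the noise variance of the target were local, constraint (3) would disappear and every order would explain all data. If the confounding were local and $D\geq 2$, a rival could place any single covariate before the target, choose $\Omega'_{yy}$ large, and solve (3) separately in each environment. In either case no parent would be certified.

**Limitations.** We assume linear mechanisms for the covariates, while Mey and Castro allow nonlinear ones. The theorems concern generic variation of all local parameters. We give no efficient implementation of the procedure in Section 5 and no lower bound on $\kappa$. Edges that are certified only through weak confounding should be expected to need large samples. When only some ancestors are confounded with the target, Theorem 3 does not determine the certified edges exactly.

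## A Proofs

### A.1 Proof of Lemma 1

Fix an environment. A model reproduces $\Sigma$ exactly when its noise covariance is the covariance of $\varepsilon'=(I-B')Z$. The residuals $R_k$ are uncorrelated, and $R_1,\dots,R_{b-1}$ span the same space as $Z_1,\dots,Z_{b-1}$. Choosing a matrix $B'$ that respects the order is therefore the same as choosing real numbers $\gamma_{bk}$ in
$$\varepsilon'_b=R_b+\sum_{k<b}t_k\gamma_{bk}R_k. \tag{6}$$
For $k<b$ this gives
$$\mathbf C[\varepsilon'_b,\varepsilon'_k]=\gamma_{bk}+\sum_{i<k}t_i\gamma_{bi}\gamma_{ki},\qquad \mathbf V[\varepsilon'_b]=\frac1{t_b}+\sum_{i<b}t_i\gamma_{bi}^2. \tag{7}$$
By (1) and induction on $k$, the covariances in (7) equal the off-diagonal entries of $\Omega'$ if and only if $\gamma_{bk}=g'_{bk}(t)$ for all $k<b$. Substituting into (6) gives (4).

The covariance of $\varepsilon'$ is automatically positive definite, and its diagonal entries at the covariates are unconstrained. The only remaining requirement is $\mathbf V[\varepsilon'_y]=\Omega'_{yy}$, which is (3). ∎

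### A.2 Auxiliary results

Since $G$ is acyclic, $\Sigma$ is a polynomial in $\theta$. Hence $\tilde\beta_k,\ell_k,t_k$ and $r$ are rational functions without poles on $\Theta$.

**Lemma 2.** *Let $F(\omega,\theta)$ be a polynomial in $\omega$ whose coefficients are rational in $\theta$. Let $\omega$ range over a semialgebraic set of dimension $N<E$. For almost all $(\theta^1,\dots,\theta^E)$, every $\omega$ with $F(\omega,\theta^e)=0$ for all $e$ satisfies $F(\omega,\cdot)\equiv0$.*

*Proof.* Clear denominators and put $d=\dim\Theta$. Consider the semialgebraic set of all $(\omega,\theta^1,\dots,\theta^E)$ such that $F(\omega,\cdot)\not\equiv0$ and $F(\omega,\theta^e)=0$ for all $e$. Its fibre over any $\omega$ has dimension at most $E(d-1)$. The set thus has dimension at most $N+E(d-1)<Ed$, and so does its projection to $\Theta^E$ (see Bochnak et al., 1998, for these properties of dimension). The projection is therefore a null set. ∎

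For an edge $a\to b$ of $G$, a *line of $a\to b$* is a subset of $\Theta$ on which $w$ is fixed, $B_{ba}=s$ ranges over $\mathbb R$, and all other coefficients vanish. On it, $Z_b=\varepsilon_b+s\varepsilon_a$ and $Z_k=\varepsilon_k$ for $k\ne b$. We use two consequences.

**(L1)** For $j\in S^*$, let $v_j(\theta)$ be the residual variance of $Y$ regressed on all covariates except $X_j$. On a line of $j\to y$ the covariance of $X$ is constant, while $v_j\ge\lambda_{\min}(W)(1+s^2)$ is unbounded.

**(L2)** Suppose that $a$ precedes $b$, and let
$$F_{ba}(\Omega',\theta)=\tilde\beta_{b,a}-\sum_{k<b}t_kg'_{bk}(t)\ell_{k,a}$$
be entry $a$ of (4). On a line of $a\to b$ the predecessors of $b$ have constant covariance, so $F_{ba}=s+\text{const}$. Hence $F_{ba}(\Omega',\cdot)\not\equiv0$ for every $\Omega'$.

**Lemma 3.** *Fix an order. At every $\theta\in\Theta$ with $B=0$ we have $r=f_\Omega(t)$. Every sufficiently small $(t_1,\dots,t_m)\in(0,\infty)^m$ occurs at such a point.*

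*Proof.* The empty graph respects every order, so the first claim follows from Lemma 1.

For small $t$ we have $f_\Omega(t)>0$. Take uncorrelated $R_1,\dots,R_m,R_y$ with variances $1/t_1,\dots,1/t_m,f_\Omega(t)$, and define $\varepsilon_1,\dots,\varepsilon_m,\varepsilon_y$ by (6) with $\gamma=g(t)$. Their successive residuals are the $R_k$. By (7), their covariance matrix agrees with $\Omega$ off the diagonal and at $(y,y)$. Set $w_k=\mathbf V[\varepsilon_k]$ for $k\le m$, and take the remaining $w_k$ large enough that $W$ is positive definite. ∎

The polynomial $f_\Omega$ depends on $N_m=\binom{m+1}2+1$ entries of $\Omega$. These are $\Omega_{yy}$ and the vectors
$$z_k=(\Omega_{yk},\Omega_{k1},\dots,\Omega_{k,k-1})\in\mathbb R^k,\qquad k\le m.$$

**Lemma 4.** *Fix an order, and let $\Omega,\Omega'$ be any elements of $\mathcal O$.*

*(a) If $f_{\Omega'}=f_\Omega$, then $\Omega'_{yy}=\Omega_{yy}$ and $g'_k=\pm g_k$ for each $k\le m$. Conversely, for any signs $s_a$ with $s_y=1$, the matrix $(s_as_b\Omega_{ab})$ has the polynomials $s_kg_k$ and the same $f$.*

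*(b) Suppose that $\Omega_{yk}\ne0$ for all $k\le m$. There are arbitrarily small points $\bar t^1,\dots,\bar t^{N_m}\in[0,\infty)^m$ such that*
$$\Phi:(\Omega_{yy},z_1,\dots,z_m)\mapsto\big(f_\Omega(\bar t^e)\big)_{e\le N_m}$$
*has an invertible derivative at $\Omega$. If $m\ge2$, there is also $\Omega^\dagger\in\mathcal O$ with the same image and an invertible derivative, such that*
$$g_m^\dagger(\bar t^1)=-g_m(\bar t^1)\ne0,\qquad g_m^\dagger(\bar t^2)=g_m(\bar t^2)\ne0.$$

*Proof.* (a) We have $f_\Omega(0)=\Omega_{yy}$. After setting $t_{k+1}=\dots=t_m=0$, the coefficient of $t_k$ in (2) is $-g_k^2$. Thus $(g'_k-g_k)(g'_k+g_k)=0$, and one of the two polynomial factors vanishes. For the converse, induction in (1) shows that $g_{bk}$ becomes $s_bs_kg_{bk}$.

(b) By induction on $i$ in (1), for $i<k\le m$ the polynomial $g_{ki}$ is a linear form in $\Omega_{k1},\dots,\Omega_{ki}$. Its coefficients depend only on $t_1,\dots,t_{i-1}$ and $z_1,\dots,z_i$, and $g_{ki}(0)=\Omega_{ki}$. Applying (1) with $b=y$ gives
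$$g_k(t)=\langle z_k,\phi_k(t)\rangle,\qquad \phi_k(t)=(1,-\Omega_{y1}t_1,\dots,-\Omega_{y,k-1}t_{k-1})+O(|t|^2),$$
where $\phi_k$ depends only on $t_1,\dots,t_{k-1}$ and $z_1,\dots,z_{k-1}$. Recovering $z_k$ from $g_k^2$ is thus a phase retrieval problem whose measurement vectors are fixed by the earlier stages.

Since all $\Omega_{yi}\ne0$, the coordinates of $\phi_k$ are linearly independent polynomials. The values of $\phi_k$ on any nonempty open set therefore span $\mathbb R^k$. Also, $g_k\ne0$ near the origin.

We choose the points in blocks. Block $0$ is the origin. For $1\le k\le m$, block $k$ consists of $k$ small points with $t_k>0$ and $t_{k+1}=\dots=t_m=0$, at which $g_k\ne0$ and the vectors $\phi_k$ form a basis. On block $k$, the value of $f$ does not depend on $z_{k+1},\dots,z_m$, and its gradient in $z_k$ is $-2t_kg_k\phi_k$. The derivative of $\Phi$ is thus block triangular with invertible diagonal blocks.

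If $m\ge2$, number the points so that $\bar t^1$ and $\bar t^2$ lie in block $m$. Let $z_m^\dagger$ solve the linear equations $\langle z_m^\dagger,\phi_m\rangle=-g_m$ at $\bar t^1$ and $\langle z_m^\dagger,\phi_m\rangle=g_m$ at the other points of that block. Replacing $z_m$ by $z_m^\dagger$ preserves the value of $\Phi$ and the invertibility of the diagonal blocks. ∎

### A.3 Proof of Theorem 1

**Sufficiency.** Let $E>N_{D-1}=\binom D2+1$. Fix $j\in S^*$ and an order. There are finitely many such choices. It is therefore enough to show that, for almost all local parameters, no explanation respects the order and lacks $j\to y$.

In each of three cases we find a function $F$ that such an explanation makes vanish at every $\theta^e$. It will involve at most $N_{D-1}$ entries of $\Omega'$, and for no value of these entries will it vanish identically on $\Theta$. Lemma 2 then gives the claim.

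*Case 1: $j$ comes after $y$.* Take $F=r-f_{\Omega'}(t)$. It involves $N_m\le N_{D-1}$ entries, because $m\le D-1$. On a line of $j\to y$ the values $t_1,\dots,t_m$ are constant, while $r\ge v_j$ is unbounded by (L1).

*Case 2: $j$ precedes $y$, and either $m\le D-1$, or $m=D$ and $\ell_{D,j}\equiv0$ on $\Theta$.* Take $F=F_{yj}$. It involves only those $g'_k$ with $k\le \min(m,D-1)$, and hence at most $\binom D2$ entries. It does not vanish identically, by (L2).

*Case 3: $m=D$ and $\ell_{D,j}\not\equiv0$.* For almost all local parameters, $\ell^e_{D,j}\ne0$ for every $e$. The equation $F_{yj}=0$ then says that, in each environment, $g'_D(t)$ equals
$$\gamma=\frac{\tilde\beta_{y,j}-\sum_{k<D}t_kg'_k(t)\ell_{k,j}}{t_D\,\ell_{D,j}}.$$
Substituting into (3) shows that
$$F=r+\sum_{k<D}t_kg'_k(t)^2+t_D\gamma^2-\Omega'_{yy}$$
vanishes at every $\theta^e$. This function involves only $N_{D-1}$ entries of $\Omega'$.

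Wherever $\ell_{D,j}\ne0$, the quantity $F+\Omega'_{yy}$ is the variance of
$$R_y+\sum_{k<D}t_kg'_k(t)R_k+t_D\gamma R_D.$$
In this combination $Y$ has coefficient one and, by the choice of $\gamma$, $X_j$ has coefficient zero. Thus $F+\Omega'_{yy}\ge v_j$ on a dense subset of $\Theta$. Since $v_j$ is continuous and unbounded, $F$ does not vanish identically.

**Necessity.** Let $E\le N_{D-1}$ and $j\in S^*$. Use an order that ends with $y,j$, so that $m=D-1$. Choose $\Omega'\in\mathcal O$ whose row $j$ is zero and which has $\Omega'_{yk}\ne0$ for all $k\le m$.

Apply Lemma 4(b) to $\Omega'$, keep $E$ of the points, and perturb them slightly to points $t^1,\dots,t^E$ with positive coordinates. The map
$$\Omega'\mapsto\big(f_{\Omega'}(t^e)\big)_{e\le E}$$
still has a surjective derivative, and this derivative does not depend on $\Omega'_{yy}$. Taking the points small, Lemma 3 provides variances $w^e$ for which the true model with $B^e=0$ produces $t^e$.

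Now increase $\Omega'_{yy}$ until $f_{\Omega'}(t^e)\ge\sigma^2$ for all $e$. On the line of $j\to y$ with variances $w^e$, the point $t^e$ stays fixed. Meanwhile $r$ is continuous, at most $\sigma^2$ at $s=0$, and unbounded. Hence some $\theta^e$ on that line satisfies $r^e=f_{\Omega'}(t^e)$.

By the implicit function theorem, (3) remains solvable for all local parameters near $(\theta^1,\dots,\theta^E)$. For each of them, Lemma 1 gives an explanation in which $j$ comes after $y$. So $j\notin\tilde S$ on a nonempty open set. ∎

For small $t^e$ and large $\Omega'_{yy}$, the noise covariances of these rivals are strictly diagonally dominant, by (7). They are then a fixed positive semidefinite matrix plus a positive diagonal matrix. The lower bound therefore also holds if explanations must have the hidden variable form $\Gamma H+\delta^e$.

### A.4 Proofs of Theorems 2 and 3

Let $E\ge\binom{D+1}2+2$, so that $E>\dim\mathcal O$. For every order, apply Lemma 2 to $r-f_{\Omega'}(t)$ and to all the functions $F_{ba}$ of (L2). Outside a null set of local parameters, every explanation and every order that it respects have two properties.

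**(P1)** We have $f_{\Omega'}=f_\Omega$, and $r=f_\Omega(t)$ on all of $\Theta$.

Indeed, Lemmas 1 and 2 give $r=f_{\Omega'}(t)$ on $\Theta$. By Lemma 3, the polynomials $f_{\Omega'}$ and $f_\Omega$ then agree on a nonempty open set.

**(P2)** Every edge $a\to b$ of $G$ such that $a$ precedes $b$ belongs to $G'$.

Otherwise $F_{ba}(\Omega',\theta^e)=0$ for all $e$, and Lemma 2 contradicts (L2).

**Lemma 5.** *Suppose that an order satisfies $r=f_\Omega(t)$ on $\Theta$.*

*(i) All parents of $y$ precede $y$.*

*(ii) Let $a$ be a node with $\Omega_{ay}\ne0$, where $a=y$ is allowed. If a descendant $b$ of $a$ precedes $y$, then $a$ precedes $b$.*

*Proof.* Part (i) is the argument of Case 1 in Appendix A.3.

For (ii) we use the following construction. Let $P$ be an initial segment of the order that contains neither $a$ nor $y$. Take a directed path in $G$ from $a$ whose last node $b$ is its only node in $P$. Put the coefficient $s$ on its first edge, one on its other edges, and zero on all remaining edges of $G$. Fix an admissible $w$ and add $\lambda>0$ to $w_k$ for each $k\in P$. Then
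$$Z_a=\varepsilon_a,\qquad Z_b=s\varepsilon_a+\xi,\qquad Z_k=\varepsilon_k\quad(k\in P\setminus\{b\}),$$
where $\xi$ is the sum of the noises of the path nodes other than $a$.

For $k\in P$, the noise $\varepsilon_k$ has coefficient one in $Z_k$ and occurs in no other variable of $P$. It thus has coefficient one in $R_k$. Since $W$ dominates the diagonal matrix with entries $\lambda$ on $P$ and zero elsewhere,
$$t_k\le1/\lambda\quad\text{for all }k\in P\text{ and all }s. \tag{8}$$

*Suppose first that $a$ does not precede $y$,* but that a descendant of $a$ does. Take $P=\{1,\dots,m\}$, and stop a path to that descendant at its first node in $P$. If the path passes through $y$, start it there and replace $a$ by $y$. In the construction we then have $Y=\varepsilon_y$.

With $u=\Omega_{ay}/W_{aa}$ we have $r\le\mathbf V[Y-uZ_b/s]$. For every fixed $\lambda$ this gives
$$\limsup_{s\to\infty}r\le\sigma^2-\Omega_{ay}^2/W_{aa}.$$
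The right side is below $\sigma^2$ and does not depend on $\lambda$. By (8), however, $f_\Omega(t)\to\sigma^2$ as $\lambda\to\infty$, uniformly in $s$. This contradicts $r=f_\Omega(t)$.

*Suppose next that $a$ precedes $y$,* and that a descendant of $a$ precedes $a$. Take $P$ to be the set of predecessors of $a$, and again stop the path at its first node in $P$. The polynomial $g_a$ depends only on $(t_k)_{k\in P}$, and $g_a(0)=\Omega_{ay}$. By (8) we can fix $\lambda$ such that $|g_a(t)|\ge|\Omega_{ay}|/2$ for all $s$.

As $s\to\infty$,
$$1/t_a\le\mathbf V[Z_a-Z_b/s]=\mathbf V[\xi]/s^2\to0.$$
Hence $f_\Omega(t)\le\sigma^2-t_a\Omega_{ay}^2/4\to-\infty$, which contradicts $r>0$. ∎

**Proof of Theorem 2.** (a) By (P1) and Lemma 4(a), $\Omega'_{yy}=\sigma^2$ and $g'_k=s_kg_k$. Then (4) gives (5). The sign changes of Lemma 4(a) preserve (3), so every choice of signs occurs. If $G$ respects the order, Lemma 1 applied to the true model shows that $s_k\equiv1$ gives $\beta^e$.

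(b) By Lemma 5, every node among $1,\dots,m,y$ is preceded by all its parents. So $1,\dots,m,y$ is the beginning of an order that $G$ respects. Formula (5) depends only on this segment, and hence gives $\beta^e$ when $s_k\equiv1$. Evaluating $g'_k=s_kg_k$ at zero yields $\Omega'_{yk}=s_k\Omega_{yk}$, so the sign condition forces $s_k\equiv1$.

*Sharpness.* Let $D\ge2$ and $2\le E\le N_D$, and use an order that ends with $y$. Take $\Omega^\dagger$ and the first $E$ points from Lemma 4(b). By the implicit function theorem, (3) has a solution $\Omega'$ close to $\Omega^\dagger$ whenever $(t^e,r^e)$ is close to $(\bar t^e,f_\Omega(\bar t^e))$ for all $e$. The local parameters with this property form an open set, and it is nonempty by Lemma 3.

For the resulting explanation, $g'_D(t^e)/g_D(t^e)$ is close to $-1$ for $e=1$ and close to $+1$ for $e=2$. The vectors $\ell_1^e,\dots,\ell_D^e$ are linearly independent, so (5) would force both ratios to equal $s_D$. Thus (a) fails. ∎

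**Proof of Theorem 3.** (a) Take any explanation and an order that it respects. By (P2), it suffices to show that each listed edge points forward. For edges into $y$ this is Lemma 5(i). For edges out of $y$ it follows from Lemma 5(ii) with $a=y$.

Now let $a$ be an ancestor of $y$ with $\Omega_{ay}\ne0$. Either $a$ is a parent of $y$, or a parent of $y$ is among its descendants. In both cases Lemma 5 shows that $a$ precedes $y$. Consider an edge $a\to b$. If $b$ precedes $y$, then $a$ precedes $b$ by Lemma 5(ii). Otherwise $a$ precedes $b$ because it precedes $y$.

(b) If $a\to b$ is such an edge, then neither $a$ nor $b$ is $y$ or an ancestor of $y$. List the ancestors of $y$ in causal order, then $y$, and then the other nodes with $b$ before $a$. Condition (3) depends only on the segment up to $y$, so it holds with $\Omega'=\Omega$. The resulting explanation lacks $a\to b$.

(c) List the covariates that are non-descendants of $y$ in any order, then $y$, and then the rest. The noise $\varepsilon_y$ is uncorrelated with all predecessors of $y$, and these include its parents. Hence $r^e=\sigma^2$. By (1) all $g_k$ vanish, so $f_\Omega\equiv\sigma^2$ and (3) holds with $\Omega'=\Omega$. Since the non-descendants can be listed in any order, no edge between two of them is certified. ∎

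### A.5 Proof of Proposition 1

For $n\geq p$, the singular values of an $n\times p$ matrix with independent standard Gaussian entries lie within $\sqrt p+u$ of $\sqrt n$, with probability at least $1-2\exp(-u^2/2)$ (Davidson and Szarek, 2001, Theorem II.13). A union bound over the environments shows that the true tuple lies in $\mathcal R$ with probability at least $1-\alpha$. On this event the true model prevents any edge outside $G$ from being reported.

For the second claim, let $\mathcal N$ be the set of positive definite tuples that have an explanation, with entries of $\Omega'$ in $[-M,M]$, which lacks one of the edges certified for the true tuple. This set is closed among the positive definite tuples. Indeed, along a convergent sequence we may fix the order and the missing edge, and pass to a subsequence on which $\Omega'$ converges. Both (3) and (4) are continuous, and (3) keeps $\Omega'_{yy}$ positive in the limit.

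The true tuple is not in $\mathcal N$. Hence there is $\delta\in(0,1)$ such that no tuple in $\mathcal N$ satisfies
$$\Big(\frac{1-\delta}{1+\delta}\Big)^2\Sigma^e\preceq\Sigma'^e\preceq\Big(\frac{1+\delta}{1-\delta}\Big)^2\Sigma^e\quad\text{for all }e. \tag{9}$$

Let $n$ be so large that $\rho\le\delta/2$, and apply the singular value bound with $u=\delta\sqrt n/2$. With probability at least $1-2E\exp(-n\delta^2/8)$,
$$(1-\delta)^2\Sigma^e\preceq\hat\Sigma^e\preceq(1+\delta)^2\Sigma^e\quad\text{for all }e.$$
On this event every tuple in $\mathcal R$ satisfies (9). So $\mathcal R\cap\mathcal N=\emptyset$, and all certified edges are reported. ∎
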